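\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}

\newcommand{\col}{\mathsf{col}}
\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\falls}{\mathsf{falls}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\title{Maximal separation between general and chromatic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $d\ge 2$, we construct a safety condition $W$ over $d$ colors with two properties. First, 2 states of general memory are enough to play optimally w.r.t.~$W$ in every arena. Second, any chromatic memory structure that supports optimal play in all finite arenas has $\Omega(d^t)$ possible states after $t$ moves, with a constant depending on the structure. So it saves only a bounded number of bits over recording every color. The same bound holds in a single infinite arena of bounded out-degree, where randomized chromatic memory of $o(t)$ bits guarantees no more than a coin toss.
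\end{abstract}

\section{Introduction}

A strategy in a game on a graph models a controller that interacts with its environment forever. The memory of the strategy is the storage that this controller needs. This paper asks how much the storage can increase when we restrict the information that is written to it.

In our games, Protagonist and Antagonist push a token along the edges of a directed graph, the \emph{arena}. The owner of the current node picks the next edge. Edges carry colors from a finite set $C$, and Protagonist wins if the infinite sequence of colors lies in a \emph{winning condition} $W\subseteq C^\omega$. To choose a move, Protagonist looks at the current node and at the state of an automaton called a \emph{memory structure}. A \emph{general} memory structure reads the edges that are played. A \emph{chromatic} one reads only their colors, so it can be reused in different arenas.

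\subsection*{Around Kozachinskiy's separation}

Let $\genmem(W)$ and $\chrmem(W)$ be the least numbers of states of the two kinds that allow optimal play in every finite arena. Kopczy\'nski~\cite{kop} asked whether they always coincide. Casares~\cite{cas} found Muller conditions over $n$ colors for which they equal $2$ and $n$. Casares, Colcombet and Lehtinen~\cite{ccl} obtained an exponential gap, and Bouyer, Fijalkow, Randour and Vandenhove~\cite{bfrv} obtained a gap for a regular safety condition. Kozachinskiy~\cite{koz} made the gap infinite: his Rope Ladder condition, restricted to five colors, has $\genmem=2$ and $\chrmem=+\infty$.

This rules out finite automata, but it does not say that chromatic memory has to be large. To go further, we allow chromatic memory structures with infinitely many states, as in~\cite{bfrv}, and measure their size as a function of time, as is done for stochastic games in~\cite{hik}. The \textbf{growth} of a chromatic structure $\M$ is
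\[N_\M(t)=\text{the number of states to which words from $C^t$ lead $\M$}.\]
A structure that occupies $\ell$ bits after $t$ moves has $N_\M(t)\le 2^\ell$. Adding a step counter does not change the growth, so our lower bounds hold even if the step counter is free.

Growth $|C|^t$ is always enough. Indeed, Le Roux~\cite{ler} proved that a player who can win can do so knowing only the current node and the colors seen so far. The five-color Rope Ladder is very far from this bound. Its optimal strategies in~\cite{koz} can be run from the position of an ``ant'', which is determined by the colors and takes at most $2(t+1)$ values after $t$ moves. We know of no earlier example with finite $\genmem$ that forces more than linear growth.

\begin{question}\label{q}
How fast may chromatic memory have to grow if $\genmem(W)$ is finite?
\end{question}

We show that the worst possible rate occurs. Say that $\M$ \emph{suffices} for $W$ in an arena if some optimal strategy there is built on $\M$.

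\begin{theorem}\label{main}
For every $d\ge 2$ there is a safety condition $W$ over $d$ colors with the following properties.
\begin{enumerate}[(a)]
\item Every arena, finite or infinite, has an optimal strategy with 2 states of general memory.
\item If a chromatic structure $\M$ suffices for $W$ in all finite arenas, then there is $\gamma>0$ such that $N_\M(t)\ge\gamma d^t$ for all $t$.
\item There is a countable arena $\A_\infty$ of out-degree at most $2d^2$, with a root from which Protagonist wins, such that the conclusion of (b) holds whenever a strategy built on $\M$ wins from the root.
\end{enumerate}
\end{theorem}

Thus, over two colors, one bit of general memory can be worth $t-O(1)$ bits of chromatic memory at every time $t$. Part (b) also gives $\chrmem(W)=+\infty$, since otherwise the product of all chromatic structures with at most $\chrmem(W)$ states would contradict it. So the theorem includes the separations for safety conditions and for infinite arenas that were asked for in~\cite{koz}.

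Neither the 2 states nor the 2 colors can be reduced. The constant $\gamma$ depends on $\M$, and our next result shows that no choice of $W$ avoids this.

\begin{theorem}\label{tight}
Let $W$ be any condition over $d\ge2$ colors with $\genmem(W)<+\infty$. For every $\varepsilon>0$, some chromatic structure $\M$ suffices for $W$ in all finite arenas and has $N_\M(t)\le\varepsilon d^t$ for all large $t$.
\end{theorem}

In $\A_\infty$, Protagonist makes at most one binary choice per play, so a coin toss wins with probability at least $1/2$. To guarantee more, even a memory with random updates needs a linear number of bits.

\begin{theorem}\label{random}
Let $W$ and $\A_\infty$ be as in Theorem~\ref{main}, and let $\M$ be a randomized chromatic structure with $\liminf_{t}\frac1t\log N_\M(t)=0$. For every randomized strategy built on $\M$ and every $\varepsilon>0$, Antagonist has a deterministic strategy against which Protagonist wins from the root with probability at most $1/2+\varepsilon$.
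\end{theorem}

Along with safety conditions, \cite{koz} singles out prefix-independent ones. For them, the answer to Question~\ref{q} depends on whether arenas are finite.

\begin{theorem}\label{prefix}
\begin{enumerate}[(a)]
\item Let $W$ be a prefix-independent condition over finitely many colors with $\genmem(W)<+\infty$, and let $g\colon\mathbb N\to\mathbb Z^+$ be non-decreasing and unbounded. Then some chromatic structure $\M$ (containing a step counter) suffices for $W$ in all finite arenas and has $N_\M(t)\le g(t)$ for all $t$.
\item There is a prefix-independent condition over 3 colors for which every arena has an optimal strategy with 2 states of general memory, while in some countable arena of bounded out-degree every sufficient chromatic structure has growth $\Omega(2^t)$.
\end{enumerate}
\end{theorem}

From~\cite{koz} we borrow the idea of an ant that is moved by monotone maps. Our ant lives on a well-order and is allowed to fall to its least element once. The lower bound has two stages. If a memory structure confuses two positions of the ant, we steer it to a state in which it does not know whether the fall has been used. From that state, it cannot afford to confuse two positions again. To get the base $d$ in the exponent, the steering has to be done without reserving any color for it.

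Section~\ref{sec:prel} has the definitions, and Section~\ref{sec:def} introduces our condition. Theorem~\ref{main} is proved in Sections~\ref{sec:upp} and~\ref{sec:low}. Theorems~\ref{tight}, \ref{random} and~\ref{prefix} are proved in Sections~\ref{sec:tight}, \ref{sec:random} and~\ref{sec:prefix}.

\subsection*{Further open questions}

Theorem~\ref{prefix}(b) spends one color on restarting the game, and so it falls short of the maximal rate $3^t$.

\begin{problem}
Can a prefix-independent condition with bounded general memory in all arenas force growth $\Omega(|C|^t)$ in an infinite arena?
\end{problem}

All our results concern the memory of Protagonist only.

\begin{problem}
Can Theorem~\ref{main}(b) hold for a condition $W$ such that both $\genmem(W)$ and $\genmem(C^\omega\setminus W)$ are finite?
\end{problem}

\section{Preliminaries}\label{sec:prel}

\subsection{Arenas and strategies}

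An \emph{arena} over a finite set of colors $C$ has a set of nodes $V$, split into Protagonist's and Antagonist's nodes, and a set of edges $E\subseteq V\times C\times V$. Each node must have an outgoing edge. We allow $V$ to be infinite. For a path $p$, we write $\col(p)$ for its sequence of colors. Each node $v$ has a path $\lambda_v$ of length $0$.

A \emph{strategy} $S$ of Protagonist assigns to every finite path that ends in a Protagonist's node an edge leaving this node. A \emph{play with $S$} is a finite or infinite path in which every edge leaving a Protagonist's node is the value of $S$ on the preceding part of the path.

\subsection{Memory structures}

A \emph{general memory structure} in an arena is a deterministic automaton over $E$, with a state set $M$ and an initial state $m_{init}$. A \emph{chromatic memory structure} is a deterministic automaton over $C$, possibly infinite, which reads the color of each edge. We write $m\cdot w$ for the state reached from $m$ on a word $w$. Thus $N_\M(t)=|\{m_{init}\cdot w : w\in C^t\}|$.

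A strategy is \emph{built on} a structure if its move depends only on the last node of the path and on the state of the structure after the path.

\subsection{Winning conditions}

A strategy $S$ \emph{wins from $v$} w.r.t.~$W\subseteq C^\omega$ if $\col(p)\in W$ for all infinite plays $p$ with $S$ that start at $v$. It is \emph{optimal} if it wins from every node from which some strategy does. An optimal strategy always exists, because a strategy can see where the play started. As in the introduction, $\genmem(W)$ and $\chrmem(W)$ refer to finite arenas.

A \emph{safety} condition is one defined by a set of forbidden finite prefixes. A condition $W$ is \emph{prefix-independent} if $u\alpha\in W\iff\alpha\in W$ for all $u\in C^*$ and $\alpha\in C^\omega$.

\section{The ``Second Chance'' Condition}\label{sec:def}

Fix $d\ge2$ and $C=\{0,\ldots,d-1\}$. The positions of the ant form the set $X=\mathbb N\times\mathbb N$, ordered lexicographically. This is a well-order. In a position $(h,n)$, we call $h$ the \emph{height} and $n$ the \emph{load}. The ant starts at $s=(5,0)$. A color $c$ moves it from $(h,n)$ to the position $(h,n)\cdot c$ given by the table below.
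\[
\begin{array}{c|c|c}
 & c=0 & c\ge1\\ \hline
h\ge4 & (h-1,\ dn) & (h+2,\ dn+c)\\
h=2,3 & (h-1,\ n) & (5,\ 0)\\
h=1 & (0,\ n) & (3,\ \max\{n-1,0\})\\
h=0 & (0,\ 0) & (2,\ n)
\end{array}
\]
At heights $4$ and above, the ant records each color as a new digit of its load. The lower heights are used for steering.

Every color acts monotonically: $x\le y$ implies $x\cdot c\le y\cdot c$. Indeed, each entry of the table is non-decreasing in $n$, and the new height is non-decreasing in $h$. Two different heights are sent to the same height in only two cases. For $c=0$ these are the heights $0$ and $1$, and height $0$ is sent to the least position. For $c\ge1$ these are the heights $2$ and $3$, which are sent to a single position.

The ant \emph{falls} each time a color takes it to $(0,0)$. For a finite or infinite word $w$, let $\falls(x,w)$ be the number of non-empty finite prefixes $w'$ of $w$ with $x\cdot w'=(0,0)$. By monotonicity,
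\begin{equation}\label{mono}
x\le y\implies\falls(x,w)\ge\falls(y,w).
\end{equation}
Note that the color $1$ never causes a fall. We abbreviate $\falls(w)=\falls(s,w)$ and, for finite $w$, $\pos(w)=s\cdot w$.

\begin{definition}
The \textbf{Second Chance} condition is $\SC=\{\alpha\in C^\omega:\falls(\alpha)\le1\}$.
\end{definition}

This is a safety condition. We need three properties of the ant: its positions can be merged, they can be separated, and most words are recorded in its load.

\begin{lemma}\label{merge}
For every finite $F\subseteq X$ there is a word $r$ such that $x\cdot r=s$ and $\falls(x,r)=0$ for all $x\in F$.
\end{lemma}
\begin{proof}
The word $11$ takes every position to height at least $5$. From a height $h\ge5$, the word $0001$ never goes below height $2$. It ends at $s$ if $h\in\{5,6\}$, and at height $h-1$ if $h\ge7$. So $r=11(0001)^j$ works for large $j$.
\end{proof}

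\begin{lemma}\label{separate}
For every position $x$ of height at least $1$ there is a word $z_x$ such that:
\begin{enumerate}[(i)]
\item if $y\le x$ has the same height as $x$, then $\falls(y,z_x)=1$;
\item if $y\le x$, then $\falls(y,z_x100)\ge2$;
\item if $y>x$, then $\falls(y,z_x100)=0$, and in particular $\falls(y,z_x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be the height of $x$, and write $x\cdot0^{h-1}=(1,n)$. Set $z_x=0^{h-1}(100)^n0$.

If $y\le x$ has height $h$, then $y\cdot 0^{h-1}=(1,n')$ for some $n'\le n$. Each block $100$ passes through the heights $3,2,1$ and decreases the load by one, unless the load is already zero. Hence the ant arrives at $(1,0)$ without falling, and the last letter of $z_x$ takes it to $(0,0)$. This proves (i).

From $(0,0)$, the word $100$ leads through $(2,0)$ and $(1,0)$ back to $(0,0)$. So $\falls(x,z_x100)=2$, and (ii) follows from~\eqref{mono}.

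For (iii), the table shows that $y'>x'$ implies $y'\cdot c>x'\cdot c$ in each of these cases:
\begin{itemize}
\item $c=0$ and $x'$ has height at least $1$;
\item $c=1$ and $x'=(1,k)$ with $k\ge1$;
\item $c=1$ and $x'=(0,0)$.
\end{itemize}
Every step of an ant that starts at $x$ and reads $z_x100$ is of one of these kinds. An ant that starts at $y>x$ therefore stays strictly above it and never falls.
\end{proof}

Call a word $w$ \emph{clear} if $\pos(w')$ has height at least $4$ for every prefix $w'$ of $w$, including $w$ itself. A clear word has no falls, and the load of $\pos(w)$ is the number with base-$d$ digits $w$. Hence \emph{different clear words of the same length lead to different positions}.

\begin{lemma}\label{count}
For every $t$, at least half of the words in $C^t$ are clear.
\end{lemma}
\begin{proof}
Pick colors uniformly and independently. Let $H_t$ be the walk that starts at $5$ and moves by $-1$ on the color $0$ and by $+2$ on the other colors. It equals the height of the ant up to the first time it reaches $3$. Since
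\[\frac1d\cdot\frac32+\Big(1-\frac1d\Big)\cdot\frac49\le\frac{35}{36}<1,\]
the sequence $(2/3)^{H_t-3}$ is a non-negative supermartingale. It starts at $4/9$. By the maximal inequality, the probability that it ever reaches $1$, i.e., that $H_t$ reaches $3$, is at most $4/9$.
\end{proof}

\section{Upper Bound on the General Memory}\label{sec:upp}

This section proves Theorem~\ref{main}(a).

\begin{proposition}\label{upper}
Every arena has a strategy with 2 states of general memory that is optimal w.r.t.~$\SC$.
\end{proposition}

We play against worst-case histories, as in~\cite{cfh,co,koz}. The memory counts the falls of an imaginary ant that is never better off than the real one.

\begin{proof}
Let $S$ be an optimal strategy and $U$ the set of nodes from which it wins. Let $P$ be the set of finite plays with $S$ that start in $U$. We apply $\pos$ and $\falls$ to paths through their colors. Every $p\in P$ has $\falls(p)\in\{0,1\}$.

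For a node $v$ and $i\in\{0,1\}$, consider the plays $p\in P$ that end at $v$ and have $\falls(p)=i$. If there are any, let $p_{v,i}$ be one with the least $\pos(p)$. It exists because $X$ is well-ordered.

The new strategy has states $0$ and $1$, and starts in state $0$. At a Protagonist's node $v$ in state $i$, it plays $S(p_{v,i})$. When an edge $e$ leaving $v$ is played in state $i$, the state becomes $\falls(p_{v,i}e)$. Wherever these rules do not make sense, the move and the update are arbitrary.

Let $q$ be a finite play with the new strategy that starts in $U$ and ends at $v$ in state $i$. We claim that $p_{v,i}$ is defined and
\begin{equation}\label{inv}
\falls(q)\le i,\qquad\pos(q)\ge\pos(p_{v,i}).
\end{equation}
This holds for $q=\lambda_v$, since $\lambda_v\in P$. Suppose it holds for $q$, and let the play continue along an edge $e$ to a node $v'$. Put $p=p_{v,i}$. If $v$ is Protagonist's, then $e=S(p)$, so in any case $pe\in P$. The new state is $i'=\falls(pe)$, and therefore $p_{v',i'}$ is defined. By monotonicity and by the choice of $p_{v',i'}$,
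\[\pos(qe)\ge\pos(pe)\ge\pos(p_{v',i'}).\]
In particular, if the last edge of $qe$ causes a fall, then so does the last edge of $pe$. Together with $\falls(q)\le\falls(p)$, this gives $\falls(qe)\le i'$ and proves the claim.

By~\eqref{inv}, no play from $U$ has two falls.
\end{proof}

\section{Lower Bound on the Chromatic Memory}\label{sec:low}

This section proves parts (b) and (c) of Theorem~\ref{main}. We first find pairs of words that the memory has to tell apart, and then count its states.

\subsection{The arenas}

A \emph{pivot} is a non-empty word $v$ such that $\falls(v)=0$ and $\pos(v)$ has height at least $1$. A word $u$ of the same length as a pivot $v$ is
\begin{itemize}
\item \emph{low for $v$} if $\falls(u)=0$ and $\pos(u)\le\pos(v)$;
\item \emph{high for $v$} if $\falls(u)=1$ and $\pos(u)>\pos(v)$.
\end{itemize}
So a low word has kept its fall, while a high word has used it but has the better position. Each pivot is low for itself.

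With a pivot $v$ we associate two words,
\[a_v=z_{\pos(v)}100,\qquad b_v=r\,0^5,\]
where $r$ is given by Lemma~\ref{merge} for the set $\{\pos(u):|u|=|v|\}$. By Lemma~\ref{separate}, the word $a_v$ adds at least two falls to a low word and none to a high word. The word $b_v$ adds exactly one fall to both, because $\falls(s,0^5)=1$.

We turn this into a gadget. It has one Protagonist's node $D_v$, with two outgoing paths colored $a_v$ and $b_v$. Both lead to a sink with a loop of color $1$. All other nodes, here and below, are Antagonist's. We obtain:
\begin{quote}
$(*)$ If $D_v$ is reached with a low word, only $b_v$ wins. If it is reached with a high word, only $a_v$ wins.
\end{quote}

The finite arena $\A_v$ consists of this gadget and a root. For every $u$ that is low or high for $v$, it has a separate path colored $u$ from the root to $D_v$.

The arena $\A_\infty$ contains the gadgets of all pivots. It also has a node $\langle u,v\rangle$ for every pair of words with $|u|=|v|$ and $\falls(u)\le1$. Its root is the pair of empty words. For all $c,c'\in C$, the node $\langle u,v\rangle$ has
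\begin{itemize}
\item an edge of color $c$ to $\langle uc,vc'\rangle$, if $\falls(uc)\le1$;
\item an edge of color $c$ to $D_{vc'}$, if $vc'$ is a pivot and $uc$ is low or high for it.
\end{itemize}
The first kind of edge is always present for $c=1$, and the out-degree is at most $2d^2$. The colors of the paths from the root to $D_v$ are exactly the words that are low or high for $v$. A play from the root that enters no gadget has at most one fall. By $(*)$, Protagonist wins from the root of $\A_\infty$ and from the root of each $\A_v$.

Call a chromatic structure \emph{discerning} if $m_{init}\cdot u\ne m_{init}\cdot u'$ whenever $u$ is low and $u'$ is high for the same pivot. By $(*)$, a structure that suffices in all the arenas $\A_v$ is discerning. So is a structure on which a strategy winning from the root of $\A_\infty$ is built. (This is an instance of the necessity of ``strong monotony'' from~\cite{bfrv}.)

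\subsection{Counting the states}

It remains to prove the following.

\begin{proposition}\label{lower}
For every discerning structure $\M$ there is $\gamma>0$ such that $N_\M(t)\ge\gamma d^t$ for all $t$.
\end{proposition}
\begin{proof}
If different clear words of the same length always lead $\M$ to different states, then $N_\M(t)\ge d^t/2$ by Lemma~\ref{count}.

Otherwise, take clear words $w\ne w'$ of the same length with $m_{init}\cdot w=m_{init}\cdot w'$. They lead to different positions $x=\pos(w)$ and $y=\pos(w')$, and we may assume $x<y$. Let $r$ be given by Lemma~\ref{merge} for $\{x\cdot z_x,\ y\cdot z_x\}$, and put
\[u_1=w\,z_x\,r,\qquad u_0=w'z_x\,r.\]
These words have the same length $T$ and lead $\M$ to the same state $m$. By Lemmas~\ref{merge} and~\ref{separate},
\[\pos(u_0)=\pos(u_1)=s,\qquad\falls(u_0)=0,\qquad\falls(u_1)=1.\]

Now take any two different clear words $q,q'$ of the same length $t$, say with $\pos(q)<\pos(q')$. The word $u_0q$ is a pivot and is low for itself. The word $u_1q'$ is high for it. Since $\M$ is discerning,
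\[m\cdot q=m_{init}\cdot u_0q\ne m_{init}\cdot u_1q'=m\cdot q'.\]
So all clear words of length $t$ lead from $m$ to different states. By Lemma~\ref{count}, $N_\M(T+t)\ge d^t/2$ for all $t$. We can take $\gamma=d^{-T}/2$, as the bound is then trivial at times before $T$.
\end{proof}

Every word counted in this proof has at most one fall. Hence all the counted states occur in actual plays from the root of $\A_\infty$.

\section{Tightness of the Lower Bound}\label{sec:tight}

This section proves Theorem~\ref{tight}. We use a form of Le Roux's theorem~\cite{ler} with ordered starting nodes, similar to~\cite[Theorem 3]{koz2}.

\begin{lemma}\label{uniform}
Let $S$ be a strategy in a finite arena, and let $U$ be a linearly ordered set of nodes. There is a strategy $S'$, depending only on the current node and the colors seen so far, with the following property. Every infinite play with $S'$ from a node $y\in U$ has the same colors as some infinite play with $S$ from a node $y'\in U$ with $y'\le y$.
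\end{lemma}
\begin{proof}
Order the edges linearly. Compare paths of equal length that start in $U$ lexicographically, first by the starting node and then by the edges. Let $p(v,w)$ be the least play with $S$ that starts in $U$, ends at $v$ and is colored $w$. At $v$, after the colors $w$, the strategy $S'$ plays $S(p(v,w))$. If there is no such play, it moves arbitrarily.

Let $e_1e_2\ldots$ be a play with $S'$ from $y\in U$, and let $v_t$ be its node after $t$ moves. By induction, $p_t=p(v_t,\col(e_1\ldots e_t))$ is defined: $p_0=\lambda_y$, and $p_te_{t+1}$ is a play with $S$. Moreover, $p_{t+1}\le p_te_{t+1}$. So for each $j$, the prefix of length $j$ of $p_t$ is non-increasing in $t\ge j$, and it eventually stabilizes. The stable prefixes form the required play with $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
Let $k=\genmem(W)$. Call $L\subseteq C^\omega$ \emph{graphical} if it is the set of color sequences of all infinite paths from some node of a finite arena. A finite union of graphical sets is graphical: add a new node with copies of the edges leaving the starting nodes. Define a preorder on finite words by
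\[u\sqsubseteq u'\quad\text{if}\quad uL\subseteq W\text{ implies }u'L\subseteq W\text{ for all graphical }L.\]

\textbf{Splitting words into chains.} Fix $T\ge2$. Suppose that $u_0,\ldots,u_k\in C^T$ are pairwise incomparable and end with the same color $c$. For $i\ne j$, choose a graphical $L_{ij}$ with $u_iL_{ij}\subseteq W$ and $u_jL_{ij}\not\subseteq W$. Put $L_i=\bigcup_{j\ne i}L_{ij}$. Then $u_jL_i\subseteq W$ if and only if $i=j$.

Build a finite arena in which Antagonist first chooses one of $k+1$ paths to a common Protagonist's node. These paths spell the words $u_i$ without their last letter. Protagonist then chooses one of $k+1$ edges of color $c$, leading to Antagonist-controlled graphs for $L_0,\ldots,L_k$. Protagonist wins, but has to make $k+1$ different moves at one node. This contradicts $\genmem(W)=k$. By Dilworth's theorem, applied for each last color, $C^T$ splits into at most $kd$ chains of $\sqsubseteq$.

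\textbf{The structure.} Let $\M$ record all colors, except that at time $T$ it replaces the first $T$ of them by the name of their chain. Then $N_\M(t)\le kd^{1-T}d^t$ for $t\ge T$. Choose $T$ so that $kd^{1-T}\le\varepsilon$.

\textbf{The strategy.} Fix a finite arena. Call a pair $(y,u)$ of a node and a word \emph{good} if Protagonist wins from $y$ w.r.t.~$\{\alpha:u\alpha\in W\}$. For a chain $K$, let $U_K$ be the set of nodes $y$ such that $(y,u)$ is good for some $u\in K$. Let $u_y$ be a $\sqsubseteq$-least such word.

Attach to the arena a new path colored $u_y$ that ends at $y$, and apply $\genmem(W)=k$. This gives a finite-memory strategy $S_y$ that witnesses that $(y,u_y)$ is good. Let $L_y$ be the set of color sequences of the infinite plays with $S_y$ from $y$. Then $u_yL_y\subseteq W$. Also, $L_y$ is graphical, as one sees from the product of the arena with the memory of $S_y$.

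Order $U_K$ linearly so that $y'\le y$ implies $u_{y'}\sqsubseteq u_y$. Apply Lemma~\ref{uniform} to the strategy that follows $S_y$ in plays starting at $y$, and call the result $S'_K$.

Our strategy is as follows. Before time $T$, it moves so that the current node and the colors seen so far remain a good pair, whenever possible. From time $T$ on, it follows $S'_K$ as if the game had just started, where $K$ is the stored chain. This strategy is built on $\M$.

A play from a winning node stays in good pairs up to time $T$, when it is at some pair $(y,u)$ with $u\in K$. By Lemma~\ref{uniform}, its remaining colors $\alpha$ belong to $L_{y'}$ for some $y'\le y$. Since $u_{y'}\sqsubseteq u_y\sqsubseteq u$, we get $u\alpha\in W$.
\end{proof}

\section{Lower Bound on the Randomized Memory}\label{sec:random}

This section proves Theorem~\ref{random}. A \emph{randomized} chromatic structure has a countable set of states and an initial distribution. On each color, it draws its next state from a distribution determined by this color and the current state. Its growth $N_\M(t)$ is the number of states that have positive probability after some word of length $t$. A randomized strategy built on it draws each move from a distribution determined by the current node and state.

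We repeat the two stages of Proposition~\ref{lower}, with close distributions in place of equal states. Each stage uses the standard argument for the one-way communication complexity of comparing two numbers (cf.~\cite{mnsw}). Distances between distributions are in total variation.

Fix a length $\ell\ge2$ and put $k=\lfloor\ell/2\rfloor$. Encode a string in $\{0,1\}^k$ by replacing each bit $0$ with the colors $01$ and each bit $1$ with $10$, and by appending the color $1$ if $\ell$ is odd. We call the results \emph{code words} of length $\ell$. They are clear and lead to positions of the same height. These positions increase with the lexicographic order of the encoded strings.

\begin{lemma}\label{info}
Start $\M$ from any distribution, and suppose that code words of length $\ell$ can lead it to at most $N$ states in total. Then there are a code word $\theta$ and random code words $w^-,w^+$, all of length $\ell$, such that always
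\[\pos(w^-)\le\pos(\theta)<\pos(w^+),\]
and the distributions of the state after $w^-$ and after $w^+$ are at distance at most $\sqrt{2\ln N/\lfloor\ell/2\rfloor}$.
\end{lemma}
\begin{proof}
Let $B$ be uniform in $\{0,1\}^k$, and let $Y$ be the state after its code word. In nats, the mutual information $I(B;Y)$ is at most $\ln N$. By the chain rule and averaging, there are $j$ and $\beta\in\{0,1\}^{j-1}$ with
\[I(B_j;Y\mid B_1\ldots B_{j-1}=\beta)\le\frac{\ln N}{k}.\]
Let $w^-$ and $w^+$ encode uniformly random strings that begin with $\beta0$ and $\beta1$, respectively. Let $\theta$ encode $\beta01\ldots1$.

Write $\Delta$ for the distance between the two distributions of the state. Each is at distance $\Delta/2$ from their average. The conditional information above is the mean of their Kullback--Leibler divergences from this average. By Pinsker's inequality, it is at least $\Delta^2/2$.
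\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}]
By the assumption on $\M$, there is $\ell$ for which Lemma~\ref{info}, applied to the initial distribution, gives $\theta,w^-,w^+$ with distance at most $\varepsilon$. Put $z=z_{\pos(\theta)}$. Let $r$ be given by Lemma~\ref{merge} for the positions $\pos(wz)$, where $w$ ranges over code words of length $\ell$. Define random words
\[u_1=w^-z\,r,\qquad u_0=w^+z\,r,\]
and let $T$ be their length. Both always lead the ant to $s$. By Lemma~\ref{separate}(i) and (iii), $\falls(u_1)=1$ and $\falls(u_0)=0$. Reading a common suffix cannot increase the distance, so the state distributions $\mu_1$ and $\mu_0$ after $u_1$ and $u_0$ are at distance at most $\varepsilon$.

Now start $\M$ from $\mu_0$. Code words of length $\ell'$ lead it to at most $N_\M(T+\ell')$ states. Using the assumption again, choose $\ell'$ for which Lemma~\ref{info} gives $\theta',q^-,q^+$ with distance at most $\varepsilon$. Take $q^-$ and $q^+$ independent of $u_0$ and $u_1$. The state distributions after $u_0q^-$ and $u_0q^+$ are within $\varepsilon$, and so are those after $u_0q^+$ and $u_1q^+$. Hence those after $u_0q^-$ and $u_1q^+$ are within $2\varepsilon$.

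Let $v$ be any fixed value of $u_0$ followed by $\theta'$. It is a pivot with $\pos(v)=\pos(\theta')$. The word $u_0q^-$ is always low for $v$, and $u_1q^+$ is always high for $v$. Suppose that Antagonist goes to $D_v$ along one of these two random words. The probabilities that Protagonist then chooses $a_v$ differ by at most $2\varepsilon$ between the two cases. By $(*)$, the two winning probabilities add up to at most $1+2\varepsilon$. So one of them is at most $1/2+\varepsilon$, and by averaging the same is true for some fixed path to $D_v$.
\end{proof}

\section{Prefix-Independent Conditions}\label{sec:prefix}

\begin{proof}[Proof of Theorem~\ref{prefix}(a)]
We use the following result \cite[Corollary 2]{koz2}, which sharpens a bound from~\cite{ler}. In an arena with $n$ nodes, for any strategy with $q$ states of general memory, there is a strategy with $(q+1)^n$ states of chromatic memory that wins from all the nodes from which the first one wins. Hence in each finite arena some finite chromatic structure suffices for $W$.

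Enumerate all finite chromatic structures, up to renaming of states, as $\M_1,\M_2,\ldots$ Choose times $t_1<t_2<\ldots$ such that the product of the sizes of $\M_1,\ldots,\M_i$ is at most $g(t_i)$. Let $\M$ count the steps and, for every $i$, run a copy of $\M_i$ that is started at time $t_i$. Then $N_\M(t)\le g(t)$.

Take a finite arena with an optimal strategy built on $\M_i$. As $W$ is prefix-independent, every winning Protagonist's node has an edge to a winning node, and every winning Antagonist's node has only such edges. Protagonist stays in the winning nodes until time $t_i$ and then switches to the strategy built on $\M_i$. By prefix-independence, this is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{prefix}(b)]
Take $d=2$ and add a color $\#$. The occurrences of $\#$ cut a word into \emph{blocks} over $\{0,1\}$, the last of which may be infinite. A block $w$ is \emph{spoiled} if $\falls(w)\ge2$. Let $\SC^\#$ consist of the infinite words with finitely many spoiled blocks. This condition is prefix-independent.

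\textbf{Chromatic memory.} In $\A_\infty$, replace the loop at each sink by an edge of color $\#$ to the root. Protagonist wins from the root by $(*)$. Consider a strategy built on $\M$ that also does.

Suppose that no reachable state of $\M$, taken as the initial one, makes $\M$ discerning. Then on each visit to the root, Antagonist can find a low and a high word for a common pivot $v$ that lead to the same state. The move of Protagonist at $D_v$ is wrong for one of them. By playing this word, Antagonist spoils a block and returns to the root. Doing so forever wins for Antagonist, a contradiction. So $\M$ is discerning from some reachable state, and Proposition~\ref{lower} gives $N_\M(t)=\Omega(2^t)$.

\textbf{General memory.} In an arbitrary arena, define $S$, $U$ and $P$ for $\SC^\#$ as in the proof of Proposition~\ref{upper}. Call a finite path \emph{fatal} if its last edge causes the second fall of a block. Since $S$ wins from $U$, there is no infinite sequence of fatal plays in $P$, each properly extending the previous one. We can therefore define ordinal ranks on $P$ by
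\[\rho(p)=\sup\{\rho(p')+1 : p'\in P\text{ is fatal and properly extends }p\}.\]
If $pe\in P$, then $\rho(pe)\le\rho(p)$, and the inequality is strict if $pe$ is fatal.

Let $\falls(p)$ and $\pos(p)$ now refer to the last block of $p$, which may be empty. If this block is spoiled, set instead $\falls(p)=0$ and $\pos(p)=\infty$, a new element above all of $X$. Among the plays in $P$ that end at $v$ and have $\falls(p)=i$, let $p_{v,i}$ minimize $(\rho(p),\pos(p))$ lexicographically. Define a strategy with 2 states by the same rules as in Proposition~\ref{upper}.

Take a play $e_1e_2\ldots$ with this strategy from $U$. Let $p_t$ be the play $p_{v,i}$ for the node and the state at time $t$. As before, $p_t$ is defined and $p_te_{t+1}\in P$. We have
\[\rho(p_{t+1})\le\rho(p_te_{t+1})\le\rho(p_t),\]
so from some time $t_0$ on these ranks are all equal. For $t\ge t_0$, the play $p_te_{t+1}$ is then not fatal, and $\pos(p_{t+1})\le\pos(p_te_{t+1})$.

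Consider a block that begins after an edge $e_{t+1}$ of color $\#$ with $t\ge t_0$. At its beginning the state is $0$ and $\pos(p_{t+1})\le s$, so~\eqref{inv} holds. Inside the block, the last blocks of the plays $p_{t+1},p_{t+2},\ldots$ are never spoiled, because no step is fatal and $\pos(p_{j+1})\le\pos(p_je_{j+1})<\infty$ at each step $j$. Hence the induction from Proposition~\ref{upper} preserves~\eqref{inv} throughout the block, and the block has at most one fall. So only finitely many blocks are spoiled.
\end{proof}

\end{document}
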